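# Sharp Bounds for Single-Coin Adversaries in Prediction with Expert Advice under Geometric Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The max adversary of Kobzar, Kohn and Wang ranks the $N$ experts, tosses one coin, and assigns losses according to a fixed pattern of signs. Its pattern changes sign once, and the regret it forces stays bounded as $N$ grows. This work determines how far that construction can be improved. Let $\delta$ be the stopping probability. As $\delta\to0$ and then $N\to\infty$, the best pattern with at most $m$ sign changes forces regret

$$(1+o(1))\,\chi(m)\sqrt{\frac{\pi}{\delta}\tanh\frac{\log N}{2m}},$$

where $\chi(m)$ is the mean length of a standard Gaussian vector in $\mathbb R^m$. The limit in $N$ is uniform in $m$. In particular, the minimax regret is attained asymptotically if and only if $m/\log N\to\infty$. We also evaluate an infinite family of patterns in closed form. One formula yields the minimax constants for three, four and five experts and improves the known lower bounds beyond five. For six to nine experts, the new bounds are within 2% of minimax.

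## 1. Introduction

In prediction with expert advice, a player tries to do nearly as well as the best of $N$ experts. We work with the following form of the game.

> *The expert problem.* In round $t$, the player draws an expert $I_t\in[N]$ and the adversary draws a loss vector $q_t\in[-1,1]^N$. Both may use the past, and the two draws are independent given the past. After $T$ rounds, the regret is $\mathbb E\big[\sum_{t\le T}(q_t)_{I_t}-\min_i\sum_{t\le T}(q_t)_i\big]$.

Under *geometric stopping*, $T$ is independent of the play and $\mathbb P(T=t)=\delta(1-\delta)^t$ for $t\ge0$. As $\delta\to0$, the minimax regret is asymptotic to $C_N^*/\sqrt\delta$ (Drenska and Kohn, 2020). The constant is known for $N\le3$ (Gravin et al., 2016), for $N=4$ (Bayraktar et al., 2020), and for $N=5$ (Calder and Drenska, 2026a; Bayraktar et al., 2026). In each case it is attained by an adversary of the following kind.

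> *Single-coin adversary with pattern* $\sigma\in\{\pm1\}^N$. In each round, rank the experts from best to worst, breaking ties arbitrarily. Draw one fair sign $\epsilon_t$, and give loss $-\epsilon_t\sigma_i$ to the expert of rank $i$.

Such an adversary forces the same regret $R_\delta(\sigma)$ on every player. Write $C(\sigma)=\lim_{\delta\to0}\sqrt\delta\,R_\delta(\sigma)$.

For general $N$, Kobzar, Kohn and Wang (2019b) proved two lower bounds. Their *heat adversary* ignores the ranks and splits the experts at random. Their *max adversary* has the pattern $(+,-,\dots,-)$ and gives the constant $\sqrt2\,(N-1)/N$. This is optimal for $N\le3$ but is bounded in $N$, whereas $C_N^*\sim\sqrt{(\pi/2)\log N}$ (Calder and Drenska, 2026b). At the other extreme, the fully alternating *comb* pattern is, to leading order, at least as strong as independent coins (Kobzar et al., 2019a). It is therefore asymptotically optimal.

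This paper describes what happens between these extremes. Let $C_{N,m}$ be the largest $C(\sigma)$ among patterns with at most $m\ge1$ sign changes, and put

$$A=m\tanh\frac{\log N}{2m}.$$

1. We construct patterns, and a matching potential, which show that for all $N\ge2$ and $m\ge1$,
$$\pi\big(A-7\log(2+A)\big)\le C_{N,m}^2\le\pi A \tag{1}$$
(Theorems 3 and 5).
2. We find the exact limit of $C_{N,m}$ for fixed $m$ (Theorem 6). With (1), this gives the formula in the abstract (Corollary 7).
3. We compute $C(\sigma)$ for an infinite family of patterns (Theorem 8). For example, $C_6^*\ge3\pi^2/(16\sqrt2)\approx1.309$. The previous lower bound was $1.230$, and $C_6^*\le1.329$ (Section 7.2).

## 2. Notation

We may assume $\sigma_1=1$. A pattern with exactly $m$ sign changes consists of *blocks* of sizes $n_1,\dots,n_{m+1}$ and signs $s_j=(-1)^{j-1}$. For $1\le j\le m$, set

$$S_j=n_1+\dots+n_j,\qquad r_j=\frac{n_{j+1}}{n_j+n_{j+1}},\qquad \mu_j=n_jr_j.$$

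Also set $r_0=1$ and $r_{m+1}=0$. A constant pattern forces no regret and will be ignored.

The vector $y^\downarrow$ is the decreasing rearrangement of $y$. The sorted cumulative gains (negative losses) of the experts satisfy

$$X(0)=0,\qquad X(t)=\big(X(t-1)+\epsilon_t\sigma\big)^\downarrow.$$

Every player has expected loss zero, so $R_\delta(\sigma)=\mathbb EX_1(T)$. Writing $T$ as the integer part of an exponential variable gives

$$\frac{\sqrt\pi}{2\sqrt\delta}-2\le\mathbb E\sqrt T\le\frac{\sqrt\pi}{2\sqrt\delta}. \tag{2}$$

Throughout, $W$ is a standard Brownian motion, $\Delta_N$ is the probability simplex, and $e_1,\dots,e_N$ are its vertices. For $d>0$, let

$$\chi(d)=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)},$$

and let $\chi(0)=0$. This function is increasing, $\chi(d)\chi(d+1)=d$, and $\chi(d)\sim\sqrt d$ as $d\to\infty$.

## 3. Lower Bounds

On the diffusive scale, the experts in a block move together. Block $j$ behaves as a particle of mass $n_j$ which is driven by $s_jW$ and cannot pass its neighbors.

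> *Block system.* The processes $L_1,\dots,L_m$ are continuous, nondecreasing and start at zero. With $L_0=L_{m+1}=0$, the positions are
> $$Z_j=s_jW+r_jL_j-(1-r_{j-1})L_{j-1},\qquad 1\le j\le m+1.$$
> The gaps
> $$Y_j=Z_j-Z_{j+1}=2s_jW+L_j-(1-r_{j-1})L_{j-1}-r_{j+1}L_{j+1} \tag{3}$$
> are nonnegative, and $L_j$ increases only when $Y_j=0$.

Equation (3) has the form $Y=2sW+(I-P)L$, where $P$ is nonnegative with zero diagonal. Harrison and Reiman (1981, Theorem 1) showed that any such system has a unique solution if $P$ has spectral radius less than one. The solution is adapted and satisfies

$$L_j(t)=\max_{u\le t}\big((PL)_j(u)-2s_jW(u)\big). \tag{4}$$

Our $P$ qualifies: it is irreducible, its column sums are at most one, and its first column sum is less than one.

By (4), $L(t)$ is bounded by a constant times $\max_{u\le t}|W(u)|$. If $\tilde L$ is the solution for another such matrix $\tilde P$, then (4) also gives, componentwise,

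$$\max_{u\le t}|L(u)-\tilde L(u)|\le(I-P)^{-1}|P-\tilde P|\,\tilde L(t).$$

Hence $\mathbb EL(1)$ is continuous in $P$. By uniqueness, the system has Brownian scaling.

The following result, proved in Appendix A, connects this system to the game.

**Proposition 1 (Reduction to the block system).** *Let $c(\sigma)=\mathbb EZ_1(1)=r_1\mathbb EL_1(1)$. With absolute implied constants,*

$$\mathbb EX_1(t)=c(\sigma)\sqrt t+O\big(N\log(t+2)\big),\qquad R_\delta(\sigma)=\frac{\sqrt\pi\,c(\sigma)}{2\sqrt\delta}+O\Big(N\Big(1+\log\frac1\delta\Big)\Big).$$

*In particular, $C(\sigma)=\frac{\sqrt\pi}{2}c(\sigma)$.*

In (3), the neighboring collisions can only shrink the gap $Y_j$. This bounds the density of $Y_j$ in terms of its own collision rate. Appendix B turns that observation into a bound for every pattern.

**Theorem 2 (Lower bound for a given pattern).** *Let $\Sigma=\sum_{j=1}^m\mu_j/S_j$ and $c=c(\sigma)$. Then*

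$$c^2+10\log(1+c)\ge4\Sigma-4.$$

To make $\Sigma$ large with few blocks, we let the block sizes grow geometrically.

> *Geometric-block adversary.* Given $N$ and $m$, put
> $$\theta=\max\Big\{\frac{\log N}{m},\frac1{\sqrt A}\Big\},\qquad k=\Big\lfloor\frac1\theta\log\big(N(1-e^{-\theta})^2\big)\Big\rfloor.$$
> If $k\ge1$, take $n_1=1$ and $n_{j+1}=\lceil e^\theta n_j\rceil$ for $j\le k$. Add all remaining experts to the last block.

Clearly $k\le m$. Before the last block is enlarged,

$$n_j\le\frac{e^{(j-1)\theta}}{1-e^{-\theta}},\qquad n_1+\dots+n_j\le\frac{n_j}{1-e^{-\theta}},$$

so at most $N$ experts have been used. For each $j\le k$,

$$\frac{\mu_j}{S_j}=r_j\frac{n_j}{S_j}\ge\frac{e^\theta}{1+e^\theta}(1-e^{-\theta})=\tanh\frac\theta2.$$

Thus $\Sigma\ge k\tanh(\theta/2)$. Since $(1-e^{-\theta})^{-1}\le1+1/\theta$,

$$k\tanh\frac\theta2\ge\frac{\log N}{\theta}\tanh\frac\theta2-1-\log\Big(1+\frac1\theta\Big)\ge A-\frac{13}{12}-\log(1+\sqrt A). \tag{5}$$

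For the last step, the leading term equals $A$ when $\theta=(\log N)/m$. When $\theta=A^{-1/2}$, it is at least $A(1-\theta^2/12)=A-\frac1{12}$, because $A\le\frac12\log N$.

Now either $c\ge2\sqrt A$, or Theorem 2 and $1+2\sqrt A\le2+A$ give

$$c^2\ge4A-9-14\log(2+A)\ge4A-28\log(2+A).$$

If $k\le0$, then (5) shows that $A\le7\log(2+A)$, and the bound below is trivial. We have proved the following.

**Theorem 3 (Lower bound with $m$ sign changes).** *For all $N\ge2$ and $m\ge1$,*

$$C_{N,m}^2\ge\pi\big(A-7\log(2+A)\big).$$

## 4. Upper Bounds

A symmetric potential is unchanged by sorting. We use an asymmetric one that can only decrease under sorting. This freedom lets us lower its curvature in the direction $\sigma$, at a fixed price per sign change.

> *Rank potential.* Fix $\eta>0$ and $\tau\in(0,1)$. Define an even function $g$ on $[-1,1]$ and a constant $z$ by
> $$g(0)=g'(0)=0,\qquad g''(f)=\Big(\frac1{1-\tau^2}-\frac1{1-f^2}\Big)_+,$$
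> $$z=\max|g'|=\frac{\tau}{1-\tau^2}-\operatorname{artanh}\tau.$$
> Let $\kappa_i$ be the number of sign changes in $\sigma_1,\dots,\sigma_i$. Set
> $$\Psi(p)=2z\langle p,\kappa\rangle-g(\langle p,\sigma\rangle),\qquad w(x)=\max_{p\in\Delta_N}\Big\{\eta\langle p,x\rangle-\sum_ip_i\log p_i+\Psi(p)\Big\}.$$

At $\tau=0$ this would be the exponential weights potential. Its properties are verified in Appendix C.

**Proposition 4 (Properties of the rank potential).** *If $\sigma$ is nonconstant with at most $m$ sign changes, then for every $x\in\mathbb R^N$:*

- *(a) $w(x^\downarrow)\le w(x)$;*
- *(b) $\frac12w(x+\sigma)+\frac12w(x-\sigma)\le w(x)+\frac12\eta^2(1-\tau^2)$;*
- *(c) $\eta x_1\le w(x)-w(0)+\log N+2mz$.*

By (a) and (b), $\mathbb Ew(X(t))\le w(0)+\frac12t\eta^2(1-\tau^2)$. Choose $\tau=\tanh\frac{\log N}{2m}$. Then $\log N+2mz=2A/(1-\tau^2)$, and (c) gives

$$\mathbb EX_1(t)\le\frac{2A}{\eta(1-\tau^2)}+\frac{t\,\eta(1-\tau^2)}2.$$

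Optimizing $\eta$ for each $t$ and applying (2) gives a bound with no discretization error.

**Theorem 5 (Upper bound with $m$ sign changes).** *If $\sigma$ has at most $m$ sign changes, then for all $t\ge0$ and $\delta\in(0,1)$,*

$$\mathbb EX_1(t)\le2\sqrt{At},\qquad R_\delta(\sigma)\le\sqrt{\pi A/\delta}.$$

## 5. The Limit of Many Experts

The two sides of (1) agree to leading order when $A\to\infty$. When $m$ is fixed, $A$ stays bounded and a separate argument is needed. It is then best to make each block much larger than the one above it, so that every collision pushes only upward. Appendix D evaluates this limiting system.

**Theorem 6 (Fixed number of sign changes).** *For every $m\ge1$,*

$$\sup_NC_{N,m}=\lim_{N\to\infty}C_{N,m}=\sqrt\pi\,\chi(m).$$

**Example 1 (The max adversary).** For $m=1$, equation (4) gives $L_1(1)=-2\min_{u\le1}W(u)$, so $C(\sigma)=\sqrt2\,r_1$. Hence $C_{N,1}=\sqrt2\,(N-1)/N$. The max-potential lower bound is therefore exact to leading order, and its pattern is the best with one sign change. As $N\to\infty$, one, two and three sign changes give the constants $\sqrt2$, $\pi/\sqrt2$ and $2\sqrt2$.

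Any sequence of pairs $(N,m)$ with $N\to\infty$ has a subsequence on which $m$ is constant or tends to infinity. Theorem 6 covers the first case. In the second case $A\to\infty$ and $\chi(m)^2\sim m$, so (1) applies. Together with $C_N^*\sim\sqrt{(\pi/2)\log N}$, this proves the main result.

**Corollary 7 (Sharp tradeoff).** *As $N\to\infty$, uniformly in $m\ge1$,*

$$C_{N,m}=(1+o(1))\,\chi(m)\sqrt{\pi\tanh\frac{\log N}{2m}}.$$

*If $m/\log N\to\gamma\in[0,\infty]$, then*

$$\frac{C_{N,m}}{C_N^*}\to\sqrt{2\gamma\tanh\frac1{2\gamma}},$$

*with the values $0$ and $1$ at the endpoints. The ratio tends to one if and only if $m/\log N\to\infty$.*

For instance, $\log N$ sign changes asymptotically force 96% of the minimax regret.

## 6. Two-Gap Adversaries

For certain block sizes, all odd-numbered gaps remain equal, and so do all even-numbered gaps. The block system is then two-dimensional, however large $N$ and $m$ are.

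> *Two-gap pattern.* A pattern with $m\ge2$ sign changes is *two-gap* if there are numbers $\alpha,\beta$ such that, for $1\le j\le m$,
> $$r_{j-1}-r_{j+1}=\beta\quad(j\text{ odd}),\qquad r_{j-1}-r_{j+1}=\alpha\quad(j\text{ even}).$$

Every pattern with three blocks is two-gap. A pattern with four blocks is two-gap exactly when $n_2=n_3$. The next theorem is proved in Appendix E.

**Theorem 8 (Closed form).** *For a two-gap pattern, put $b=1/\beta$ and, if $\alpha\ne0$, put $a=1/\alpha$. Then*

$$C(\sigma)=\sqrt\pi\,r_1\,\chi(b)\times\begin{cases}\chi(a+1)/\chi(a+b),&\alpha>0,\\[2pt] 1,&\alpha=0,\\[2pt] \chi(|a|)/\chi(|a|+1-b),&\alpha<0.\end{cases}$$

**Example 2 (Three, four and five experts).** The block sizes $(1,1,1)$, $(1,1,1,1)$ and $(1,1,1,2)$ have $\beta=\frac12$ and $\alpha=\frac12,0,-\frac16$, respectively. The three cases of the theorem give

$$\frac{2\sqrt2}3,\qquad\frac{\pi}{2\sqrt2},\qquad\frac{45\pi^2}{256\sqrt2}.$$

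These are the known values of $C_3^*$, $C_4^*$ and $C_5^*$ for losses in $[-1,1]$.

**Example 3 (Binomial blocks).** Let $N=2^m$ and $n_j=\binom m{j-1}$. Then $r_j=1-\frac j{m+1}$ and $a=b=\frac{m+1}2$, so $C(\sigma)=\frac{\sqrt\pi}2\chi(m)$. This is exactly half the limit in Theorem 6.

## 7. Related Work

### 7.1 Reflected Processes and Potentials

Bayraktar et al. (2020) used a degenerate reflected Brownian motion to describe the comb adversary for four experts. Bayraktar et al. (2026, Section 2.3) found the invariant plane for the pattern $(1,1,1,2)$ and solved an ODE on it. The two-gap condition extends that invariance to arbitrarily many blocks. Brownian particles with unequal collision weights and independent noises were studied by Karatzas et al. (2016).

For $\alpha>0$, the two-dimensional system is a doubly perturbed Brownian motion (Carmona et al., 1998; Chaumont and Doney, 2000). Much is known about its law, and we make no claim of novelty for its expected maximum. The iteration in Appendix E is a form of the compensation method, which Petit (2026) applies to degenerate reflected Brownian motion with drift. Appendix D uses the last-passage formula for queues in series (Glynn and Whitt, 1991) and the renewal structure of Brownian extrema (Neveu and Pitman, 1989).

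Section 4 follows the verification approach of Kobzar et al. (2019a,b), with $\Psi$ as the new ingredient. Optimizing $\eta$ for each horizon is how Calder and Drenska (2026b, Remark 2.12) obtained the sharp growth of $C_N^*$.

### 7.2 Comparison with Existing Bounds

For $N\ge6$, the best earlier lower bound on $C_N^*$ that we know is the heat bound of Kobzar et al. (2019b); see Calder and Drenska (2026b, Remark 2.9). It equals

$$\frac{\sqrt\pi}2\sqrt{h_N}\;\mathbb E\max_{i\le N}G_i,$$

where the $G_i$ are independent standard Gaussians. Here $h_N=N/(N-1)$ for even $N$, and $h_N=(N+1)/N$ for odd $N$.

To measure the remaining gap, we use the control representation

$$C_N^*=\sup\,\mathbb E\int_0^\infty e^{-t}\max_iV_i(t)\,dt,\qquad V(t)=\int_0^tv\,dW,$$

where the supremum is over progressively measurable $v$ with values in $\{\pm1\}^N$ (Bayraktar et al., 2020, Proposition 2.2, rescaled). Each $V_i$ is a Brownian motion. Following Lai and Robbins (1976), bound $\max_iV_i$ by $u+\sum_i(V_i-u)_+$ and optimize $u$. This gives

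$$C_N^*\le\frac{N}{2\sqrt2}\,e^{-z_N^2/2},\qquad\text{where }\mathbb P(G_1>z_N)=\frac1N. \tag{6}$$

The table compares these bounds, rounded to three decimals. For $6\le N\le9$, the listed adversary attains at least 98% of $C_N^*$.

| $N$ | Blocks | $(\alpha,\beta)$ | Heat bound | Theorem 8 | Upper bound (6) |
|---|---|---|---|---|---|
| 6 | $(1,2,2,1)$ | $(\frac13,\frac12)$ | 1.230 | $3\pi^2/(16\sqrt2)\approx1.309$ | 1.329 |
| 7 | $(1,2,2,2)$ | $(\frac16,\frac12)$ | 1.281 | $512\sqrt2/525\approx1.379$ | 1.400 |
| 8 | $(1,2,2,3)$ | $(\frac1{15},\frac12)$ | 1.349 | $1.435$ | 1.459 |
| 9 | $(1,2,2,4)$ | $(0,\frac12)$ | 1.387 | $\sqrt2\,\pi/3\approx1.481$ | 1.511 |
| 10 | $(1,2,2,5)$ | $(-\frac1{21},\frac12)$ | 1.437 | $1.518$ | 1.555 |
| 14 | $(1,2,4,4,2,1)$ | $(\frac16,\frac13)$ | 1.567 | $7\sqrt2/6\approx1.650$ | 1.692 |
| 20 | $(1,3,6,6,3,1)$ | $(\frac14,\frac13)$ | 1.698 | $5\sqrt2/4\approx1.768$ | 1.828 |
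| 30 | $(1,3,6,10,5,5)$ | $(\frac18,\frac13)$ | 1.841 | $27\sqrt2/20\approx1.909$ | 1.974 |

By the Gaussian tail expansion, (6) also gives

$$(C_N^*)^2\le\tfrac\pi2\log N-\tfrac\pi4\log\log N+O(1).$$

For $m=N-1$ we have $A=\frac12\log N-o(1)$. Hence the term $7\log(2+A)$ in (1) cannot be replaced by one of smaller order.

## 8. Conclusion

The max adversary is the first in a hierarchy of single-coin adversaries, indexed by the number of sign changes. Corollary 7 gives the leading-order strength of every level as $N\to\infty$. Theorem 8 places the optimal adversaries for three, four and five experts in one solvable family, whose next members are close to optimal. By Proposition 1, all values $C(\sigma)$ carry over to a fixed horizon after multiplication by $2/\sqrt\pi$.

We do not determine $C_N^*$ for any $N\ge6$. Theorem 5 concerns one fixed pattern, and does not cover adversaries that randomize the pattern or adapt it to the state.

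## Appendix A. Proof of Proposition 1

We compare the partial sums of the two systems path by path.

Let $B(t)=\sum_{u\le t}\epsilon_u$ and $Q_k=\sum_{i\le k}\sigma_i$, and write

$$\sum_{i\le k}X_i=Q_kB+\Lambda_k.$$

Sorting cannot decrease a partial sum, so $\Lambda_k$ is nondecreasing. Also $\Lambda_0=\Lambda_N=0$. Extend these processes to real times as right-continuous step functions.

We claim that $X_k(t)-X_{k+1}(t)\le2$ whenever $\Lambda_k$ jumps at time $t$. Let $y=X(t-1)+\epsilon_t\sigma$, and put $y_-=\min_{i\le k}y_i$ and $y_+=\max_{i>k}y_i$. A jump requires $y_-<y_+$. Since $X(t-1)$ is sorted, $y_+\le y_-+2$. At least $k+1$ entries of $y$ are at least $y_-$, and at most $k-1$ exceed $y_+$. Thus $y_-\le X_{k+1}(t)\le X_k(t)\le y_+$, which proves the claim.

In the block system, put $\tilde X_i=Z_j$ for $i$ in block $j$. Since

$$n_jZ_j=n_js_jW+\mu_jL_j-\mu_{j-1}L_{j-1} \tag{7}$$

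(with $\mu_0=\mu_{m+1}=0$), we have $\sum_{i\le k}\tilde X_i=Q_kW+\tilde\Lambda_k$. Here $\tilde\Lambda_k$ equals $\mu_jL_j$ at $k=S_j$, vanishes at $k=0$ and $k=N$, and is linear in $k$ in between. So $\tilde\Lambda_k$ is nondecreasing in time and increases only when $\tilde X_k=\tilde X_{k+1}$.

Fix $t$, and let $\varepsilon=\sup_{u\le t}|B(u)-W(u)|$ and $d=\Lambda-\tilde\Lambda$. For $0<k<N$,

$$2d_k-d_{k-1}-d_{k+1}=(X_k-X_{k+1})-(\tilde X_k-\tilde X_{k+1})-(\sigma_k-\sigma_{k+1})(B-W).$$

At a jump of $\Lambda_k$, the right side is at most $2+2\varepsilon$. Between jumps, $d_k$ does not increase. Therefore $d_k^*=\sup_{u\le t}d_k(u)\ge0$ satisfies

$$2d_k^*\le d_{k-1}^*+d_{k+1}^*+2+2\varepsilon,\qquad d_0^*=d_N^*=0.$$

The discrete maximum principle gives $d_k^*\le(1+\varepsilon)k(N-k)$. The same argument applies to $-d$, with the support of $d\tilde\Lambda_k$ in place of the jump times. Hence

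$$|X_1(t)-Z_1(t)|\le N(1+\varepsilon).$$

Komlós et al. (1975) give a coupling and an absolute constant $K$ such that, for all integers $t\ge1$ and all $x>0$,

$$\mathbb P\Big(\max_{u\in\{1,\dots,t\}}|B(u)-W(u)|>K\log t+x\Big)\le Ke^{-x/K}.$$

Adding the oscillation of $W$ on unit intervals gives $\mathbb E\varepsilon=O(\log(t+2))$. Since $\mathbb EZ_1(t)=c(\sigma)\sqrt t$, the first assertion follows. At $t=1$ it shows that $c(\sigma)=O(N)$. Averaging over $T$, using (2) and Jensen's inequality, gives the second assertion. ∎

## Appendix B. Proof of Theorem 2

### B.1 An Inequality for Each Gap

We first show that

$$\mathbb EL_j(1)\cdot\mathbb EY_j(1)\ge2. \tag{8}$$

Let $\psi\ge0$ be continuous with compact support in $[0,\infty)$, and put $\phi(y)=\int_0^\infty(u-y)_+\psi(u)\,du$. Then $\phi'\le0$, $\phi'(0)=-\int\psi$ and $\phi''=\psi$.

In Itô's formula for $\phi(Y_j)$, the terms from $L_{j\pm1}$ are nonnegative. With $\ell=\mathbb EL_j(1)$, it follows that for $t>1$,

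$$\mathbb E\phi(Y_j(t))-\mathbb E\phi(Y_j(1))\ge2\int_1^t\mathbb E\psi(Y_j(u))\,du-(\sqrt t-1)\,\ell\int\psi.$$

The left side is nonpositive, because $Y_j(t)$ has the law of $\sqrt t\,Y_j(1)$. Divide by $t-1$ and let $t\downarrow1$ to obtain

$$\mathbb E\psi(Y_j(1))\le\frac\ell4\int\psi.$$

So $Y_j(1)$ has a density bounded by $\ell/4$. Therefore $\mathbb EY_j(1)\ge\int_0^\infty(1-\ell y/4)_+\,dy=2/\ell$, which is (8).

### B.2 Comparison with a Difference Equation

For a sequence $v$ with $v_0=v_{m+1}=0$, define

$$(\mathcal Dv)_j=\frac{v_j-v_{j-1}}{n_j}-\frac{v_{j+1}-v_j}{n_{j+1}},\qquad 1\le j\le m.$$

Put $\lambda_j=\mu_j\mathbb EL_j(1)$. By (7) and (8), $\lambda_j(\mathcal D\lambda)_j\ge2\mu_j$. Also $c=\lambda_1/n_1$.

The function

$$\sum_{j=1}^{m+1}\frac{(v_j-v_{j-1})^2}{2n_j}-2\sum_{j=1}^m\mu_j\log v_j$$

has compact sublevel sets in $(0,\infty)^m$. Its minimizer $\nu$ satisfies $\nu_j(\mathcal D\nu)_j=2\mu_j$.

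Let $\rho=\max_j\nu_j/\lambda_j$. At a maximizing index, $(\mathcal D\nu)_j\ge\rho(\mathcal D\lambda)_j$, and so $2\mu_j\ge2\rho^2\mu_j$. Hence $\nu\le\lambda$.

### B.3 Estimating the Solution

Put $x_j=(\nu_j-\nu_{j-1})/n_j$ for $j\le m+1$, and $\bar x_j=\nu_j/S_j>0$ for $j\le m$. Then $x_1\le c$ and

$$x_j-x_{j+1}=\frac{2\mu_j}{S_j\bar x_j}. \tag{9}$$

So $x_j$ decreases, and so does its running weighted mean $\bar x_j$. Summation by parts and $\mu_i\le n_i$ give

$$S_j(\bar x_j-x_{j+1})=\sum_{i\le j}S_i(x_i-x_{i+1})=\sum_{i\le j}\frac{2\mu_i}{\bar x_i}\le\frac{2S_j}{\bar x_j}.$$

Thus $\bar x_j\le U(x_{j+1})$, where $U(x)=\frac12\big(x+\sqrt{x^2+8}\big)$ is positive and increasing. By (9),

$$\frac{2\mu_j}{S_j}\le\int_{x_{j+1}}^{x_j}U(x)\,dx.$$

If $S_j\le N/2$, the identity $\sum_{i>j}n_ix_i=-\nu_j$ implies

$$x_{j+1}\ge-\frac{\nu_j}{N-S_j}\ge-\bar x_j\ge-c.$$

The indices with $S_j>N/2$ contribute at most $1$ to $\Sigma$, because $\mu_j\le n_{j+1}$ and these $n_{j+1}$ sum to less than $N/2$. Consequently,

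$$2(\Sigma-1)\le\int_{-c}^cU(x)\,dx=\int_0^c\sqrt{x^2+8}\,dx\le\frac{c^2}2+5\log(1+c).$$

The last step uses $\sqrt{x^2+8}-x\le5/(1+x)$. This is equivalent to $3x+8\le5\sqrt{x^2+8}$, which follows from the Cauchy–Schwarz inequality. ∎

## Appendix C. Proof of Proposition 4

Moving probability from index $i$ to index $i+1$ cannot decrease $\Psi$. Indeed, the derivative in that direction is

$$z|\sigma_{i+1}-\sigma_i|-g'(\langle p,\sigma\rangle)(\sigma_{i+1}-\sigma_i)\ge0. \tag{10}$$

**(a)** It suffices to treat one adjacent transposition. Suppose $x_i<x_{i+1}$, and let $x'$ be $x$ with these entries exchanged. Let $p$ attain the maximum in $w(x')$.

If $p_i\le p_{i+1}$, then $\langle p,x\rangle\ge\langle p,x'\rangle$, so $w(x)\ge w(x')$. Otherwise, exchange $p_i$ and $p_{i+1}$ to obtain $p'$. Then $\langle p',x\rangle=\langle p,x'\rangle$, the entropy is unchanged, and $\Psi(p')\ge\Psi(p)$ by (10). Again $w(x)\ge w(x')$.

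**(b)** Fixing $f=\langle p,\sigma\rangle$ fixes the masses $(1\pm f)/2$ of the two sign classes. Maximizing within each class gives

$$w(x+u\sigma)=\max_{|f|\le1}\{\eta uf+\Theta(f)\},$$

where

$$\Theta(f)=\sum_\pm\frac{1\pm f}2\Big(\log\sum_{i:\sigma_i=\pm1}e^{\eta x_i+2z\kappa_i}-\log\frac{1\pm f}2\Big)-g(f).$$

By the choice of $g$,

$$\Theta''(f)=-\frac1{1-f^2}-g''(f)\le-\frac1{1-\tau^2}.$$

If $f_0$ maximizes $\Theta$, it follows that $\Theta(f)\le w(x)-\frac{(f-f_0)^2}{2(1-\tau^2)}$. Hence

$$w(x+u\sigma)\le w(x)+\eta uf_0+\tfrac12\eta^2u^2(1-\tau^2).$$

Average over $u=\pm1$.

**(c)** The choice $p=e_1$ gives $w(x)\ge\eta x_1-g(1)$. By (10),

$$w(0)\le\log N+\Psi(e_N)\le\log N+2mz-g(1).$$

Subtracting proves (c). ∎

## Appendix D. Proof of Theorem 6

### D.1 Reduction to One-Sided Collisions

Let $Z^*,L^*$ solve the block system with $r_1=\dots=r_m=1$. Its matrix $P$ is nilpotent, so the solution exists.

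For any pattern with exactly $m$ sign changes, $Z_j\le Z_j^*$ for all $j$. This is immediate for $j=m+1$. Suppose it holds for $j+1$. The difference $Z_j-Z_j^*$ is continuous, has finite variation and starts at zero. It can increase only when $Z_j=Z_{j+1}\le Z_{j+1}^*\le Z_j^*$. So it never becomes positive.

It follows that $c(\sigma)\le\mathbb EL_1^*(1)$. Conversely, take $n_j=K^{j-1}$ for $j\le m$, with $K=\lfloor(N/2)^{1/m}\rfloor$, and put the remaining experts in the last block. As $N\to\infty$, each of $r_1,\dots,r_m$ tends to one. Continuity in $P$ gives $c(\sigma)\to\mathbb EL_1^*(1)$.

Iterating (4) gives $L_1^*=2M_m$, where

$$M_m(t)=\max_{t\ge t_1\ge\dots\ge t_m\ge0}\ \sum_{j=1}^m(-1)^jW(t_j),\qquad M_0=0.$$

It remains to show that $\mathbb EM_m(1)=\chi(m)$. Patterns with fewer sign changes are then covered because $\chi$ is increasing.

### D.2 Evaluation

For $m\ge2$, let

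$$H_m(t)=\max_{t\ge t_1\ge\dots\ge t_m\ge0}\ \min_{1\le j<m}(-1)^j\big(W(t_j)-W(t_{j+1})\big).$$

We claim that $M_m=M_{m-2}+H_m$.

For one inequality, take a maximizer for $M_m$ and delete the adjacent pair with the smallest contribution. This shows $M_m\le M_{m-2}+H_m$.

For the other, let $u_1\ge\dots\ge u_{m-2}$ attain $M_{m-2}$, and let $(t_j)$ attain $H_m$. Put $u_0=t$ and $u_{m-1}=0$. Choose the least $j\in\{1,\dots,m-1\}$ with $t_{j+1}\ge u_j$. By minimality, $t_j\le u_{j-1}$. So the pair $t_j,t_{j+1}$ can be inserted between $u_{j-1}$ and $u_j$, which adds at least $H_m$ to the sum. This proves the claim.

Fix $h>0$. The event $H_m(t)\ge h$ says that $W$ completes $m-1$ alternating rises and falls of size at least $h$ by time $t$, in a prescribed order. The earliest completion time is found greedily. For a rise, wait until $W$ exceeds its running minimum by $h$. For a fall, wait until it is $h$ below its running maximum. Restart the running extremum after each stage.

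By the strong Markov property and Lévy's theorem, the stage lengths are independent copies of the hitting time of $h$ by $|W|$. Let $\zeta$ be an independent exponential time of rate $\frac12$. Then $\mathbb P(H_m(\zeta)\ge h)=(\cosh h)^{-(m-1)}$. Since $\mathbb E\sqrt\zeta=\sqrt{\pi/2}$, scaling gives

$$\mathbb EH_m(1)=\sqrt{\frac2\pi}\int_0^\infty\frac{dh}{(\cosh h)^{m-1}}=\frac1{\chi(m-1)}=\chi(m)-\chi(m-2).$$

The result follows by induction from $\mathbb EM_0(1)=0$ and $\mathbb EM_1(1)=\sqrt{2/\pi}=\chi(1)$. ∎

## Appendix E. Proof of Theorem 8

### E.1 Two Functional Equations

We have $\beta=1-r_2\in(0,1)$ and $\alpha=r_1-r_3\in(-1,1)$. The vector with entries $\sqrt{1-\beta}$ at odd indices and $\sqrt{1-\alpha}$ at even indices is an eigenvector of $P$. Its eigenvalue is $\sqrt{(1-\alpha)(1-\beta)}$, so

$$(1-\alpha)(1-\beta)<1. \tag{11}$$

Hence the two-dimensional reflected system

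$$Y=2W+L-(1-\beta)L',\qquad Y'=-2W+L'-(1-\alpha)L \tag{12}$$

has a unique solution. (In this appendix, primes are labels.) Taking $(Y_j,L_j)=(Y,L)$ for odd $j$ and $(Y',L')$ for even $j$ solves (3). By uniqueness, this is the block system.

Let $D=Y+Y'=\alpha L+\beta L'\ge0$. For $\operatorname{Re}\xi\ge0$, define

$$F(\xi)=\mathbb E\int_0^\infty e^{-2t-\xi D}\,dL,\qquad G(\xi)=\mathbb E\int_0^\infty e^{-2t-\xi D}\,dL'.$$

These functions are bounded and continuous, and are analytic for $\operatorname{Re}\xi>0$. Scaling and Proposition 1 give

$$C(\sigma)=\sqrt2\,r_1F(0).$$

Apply Itô's formula to the bounded processes $e^{-2t-\xi D-Y}$ and $e^{-2t-\xi D-Y'}$. The $dt$ terms cancel, because $D$ has finite variation and $Y,Y'$ have quadratic variation $4t$. On the support of $dL$ we have $(Y,Y')=(0,D)$, and on the support of $dL'$ we have $(Y,Y')=(D,0)$. Taking expectations and letting $t\to\infty$ gives

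$$\begin{aligned}(1+\alpha\xi)F(\xi)&=1+\big(1-\beta(\xi+1)\big)G(\xi+1),\\ (1+\beta\xi)G(\xi)&=1+\big(1-\alpha(\xi+1)\big)F(\xi+1).\end{aligned} \tag{13}$$

### E.2 The Case $\alpha\ge0$

Consider (12) with arbitrary $\alpha,\beta\in(0,1)$. For even $k$, put $\gamma_k=\alpha$ and $E_k=(1+\alpha k)F(k)$. For odd $k$, put $\gamma_k=\beta$ and $E_k=(1+\beta k)G(k)$. Iterating (13) gives

$$F(0)=\sum_{k<K}\omega_k+\omega_KE_K,\qquad\omega_k=\prod_{i=1}^k\frac{1-i\gamma_i}{1+i\gamma_i}. \tag{14}$$

Since $D$ is continuous and nondecreasing,

$$k\big(\alpha F(k)+\beta G(k)\big)=\mathbb E\int_0^\infty ke^{-2t-kD}\,dD\le1.$$

So $E_K$ is bounded. Also $\omega_K\to0$, because the $i$th factor has modulus $1-2/(1+i\gamma_i)$ for large $i$. Adding the terms in pairs gives, in rising factorial notation,

$$F(0)=\frac{2b}{b+1}\sum_{j\ge0}\frac{(u)_j(v)_j}{(2-u)_j(2-v)_j},\qquad u=\frac{1-b}2,\quad v=1-\frac a2.$$

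Dixon's formula (DLMF 16.4.4) states that, when $u+v<\frac32$, this series equals

$$\frac{\Gamma(\frac32)\,\Gamma(2-u)\,\Gamma(2-v)\,\Gamma(\frac32-u-v)}{\Gamma(\frac32-u)\,\Gamma(\frac32-v)\,\Gamma(2-u-v)}.$$

Here $\frac32-u-v=\frac{a+b}2>0$. Simplifying, and using the symmetry of (13), we obtain

$$F(0)=\sqrt{\frac\pi2}\,\frac{\chi(b)\chi(a+1)}{\chi(a+b)},\qquad G(0)=\sqrt{\frac\pi2}\,\frac{\chi(a)\chi(b+1)}{\chi(a+b)}. \tag{15}$$

This proves the case $\alpha>0$. The case $\alpha=0$ follows by letting $\alpha\downarrow0$ in (12) and using continuity in the reflection matrix.

### E.3 The Case $\alpha<0$

If $m$ were even, then $\alpha=r_{m-1}>0$. So $m$ is odd, and $r_0-r_{m+1}=1$ shows that $b=(m+1)/2\ge2$ is an integer. Write $d=|a|$. By (11), $d>b-1$, so $1+i\alpha\ne0$ for $0\le i\le b-1$.

Extend $\chi$ meromorphically. Both $\chi(x)$ and $\chi(1-x)$ are multiplied by $(x+1)/x$ when $x$ increases by $2$. Therefore, for each integer $k\ge0$,

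$$\frac{\chi(x)}{\chi(x+2k)}=\frac{\chi(1-x)}{\chi(1-x-2k)}, \tag{16}$$

and both sides are rational in $x$.

**Odd $b$.** Here $\omega_b=0$, so (14) terminates. It expresses $F(0)$ by the same rational function of $a$ for both signs of $\alpha$. By (15) and (16),

$$F(0)=\sqrt{\frac\pi2}\,\frac{\chi(b)\chi(d)}{\chi(d+1-b)}, \tag{17}$$

which is the required formula.

**Even $b$.** Now the analogous series for $G(0)$ terminates, and the same reasoning gives

$$G(0)=\sqrt{\frac\pi2}\,\frac{\chi(b+1)\chi(d+1)}{\chi(d+1-b)}. \tag{18}$$

It remains to find the ratio $F(0)/G(0)$.

Since $0<|\alpha|<1$ and $0<\beta<1$, equations (13) continue $F$ and $G$ to bounded analytic functions on $\operatorname{Re}\xi>-1$. On the strip $|\operatorname{Re}\xi|<1$, set

$$F_e(\xi)=F(\xi)+F(-\xi),\qquad G_e(\xi)=G(\xi)+G(-\xi).$$

Combine the first equation of (13) at $\xi$ with the second at $-\xi-1$. The constant terms cancel, leaving

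$$(1+\alpha\xi)F_e(\xi)=\big(1-\beta(\xi+1)\big)G_e(\xi+1),\qquad-1<\operatorname{Re}\xi<0.$$

By $\Gamma(x+1)=x\Gamma(x)$, the same relation holds for the even functions

$$F_0(\xi)=d\,\frac{\Gamma(\frac{b+1+\xi}2)\Gamma(\frac{b+1-\xi}2)}{\Gamma(\frac{d+2+\xi}2)\Gamma(\frac{d+2-\xi}2)},\qquad G_0(\xi)=b\,\frac{\Gamma(\frac{b+\xi}2)\Gamma(\frac{b-\xi}2)}{\Gamma(\frac{d+1+\xi}2)\Gamma(\frac{d+1-\xi}2)}.$$

These have no zeros or poles in $|\operatorname{Re}\xi|\le1$. By Stirling's formula, their reciprocals grow at most polynomially there.

Thus $(F_e/F_0)(\xi)$ equals $(G_e/G_0)(\xi+1)$ for $-1<\operatorname{Re}\xi<0$. By evenness, it equals $(G_e/G_0)(\xi-1)$ for $0<\operatorname{Re}\xi<1$. The translates of the two quotients therefore patch together into an entire function of period $2$ and polynomial growth. Such a function is constant. Evaluating it at $0$ and $1$ gives

$$\frac{F(0)}{G(0)}=\frac{F_0(0)}{G_0(0)}=\frac{d\,\chi(b)^2}{b\,\chi(d+1)^2}.$$

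Multiplying by (18) and using $\chi(x)\chi(x+1)=x$ yields (17) again. ∎
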